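# Uniqueness in Nonnegative Inverse Eigenvalue Problems with Leading Eigendata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many eigenpairs, taken in order of decreasing real part, single out a nonnegative matrix among all nonnegative matrices of the same order. Let $r(G)$ be the worst-case number over the matrices whose off-diagonal pattern is a connected undirected graph $G$ with $n\ge5$ vertices. We prove that $r(G)=5$ for the path and the cycle, and that $r(G)\ge n/2$ for every other $G$. The lower bound is sharp up to an additive constant. For almost every symmetric matrix with pattern $G$, we give a bound that is optimal up to a factor of two and an additive constant. We also show that three leading eigenpairs determine an irreducible symmetric tridiagonal nonnegative matrix among the symmetric nonnegative matrices.

**Keywords.** Nonnegative matrix, inverse eigenvalue problem, partial eigendata, uniqueness, zero pattern, sign changes.

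**AMS subject classifications.** 05C50, 15A29, 15B48, 65F18

## 1 Introduction

In vibration analysis and in the identification of Markov chains and networks, a matrix often has to be recovered from a few dominant modes. Bai, Serra-Capizzano and Zhao [2] proposed a Newton-type method for the following problem.

**NIEP.** Given $(\Lambda,X)\in\mathbb R^{p\times p}\times\mathbb R^{n\times p}$, find a nonnegative $n$-by-$n$ matrix $Y$ with $YX=X\Lambda$.

Their test data come from a known matrix, which the computed solution usually does not reproduce. The exception is [2, Example 5.6], where a symmetric tridiagonal matrix is recovered from three eigenpairs with its zeros prescribed. This suggests asking when nonnegativity alone enforces the zeros and identifies the matrix.

Let $G$ be a connected undirected graph on $\{1,\dots,n\}$. Let $\mathcal N(G)$ be the set of nonnegative matrices $A$, not necessarily symmetric, such that for $i\ne j$ we have $A_{ij}>0$ exactly when $ij$ is an edge. We call $(\Lambda,X)$ *leading eigendata of size $p$* for $A$ if $AX=X\Lambda$, $X$ has rank $p$, and the spectrum of $\Lambda$ consists of $p$ eigenvalues of $A$ with largest real parts, counted with multiplicity. The data *determine* $A$ if $A$ is the only solution of the NIEP. No zero pattern or symmetry is imposed on competing solutions.

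**Problem 1.** Find the least integer $r=r(G)$ such that every $A\in\mathcal N(G)$ is determined by any of its leading eigendata of size at least $r$.

Related results mostly restrict the pattern of the unknown matrix. Jacobi and arrow matrices are reconstructed from two eigenpairs in [5]. Babecki, Steinerberger and Thomas [1] describe the weighted subgraphs of a given graph that share its first Laplacian eigenpairs. Recovery of a graph from a full set of eigenspaces is studied in [8].

It is classical that a Chebyshev system determines a positive operator whose representing measures have small support; see Cavaretta [6] and Micchelli [11], and [9] for sparse nonnegative vectors. The leading eigenvectors of a Jacobi matrix form such a system [10]. On metric graphs, Band and Charron [3] showed by examples that Sturm's bounds for combinations of eigenfunctions can fail. To our knowledge, Problem 1 has not been considered.

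Our main result is that, for $n\ge5$,
$$r(G)=5\ \text{ if $G$ is a path or a cycle},\qquad r(G)\ge n/2\ \text{ otherwise}.$$
We also exhibit a tree with $r(G)\le\lceil n/2\rceil+6$. The bound five follows quickly from the classical tools. The main work is the converse. On an arbitrary graph with a vertex of degree at least three, we must construct a matrix and a vector that is orthogonal to about half of the eigenvectors, taken from the top, yet is negative only next to one vertex.

We use the following notation. The set $N[i]$ consists of $i$ and its neighbours in $G$. For a graph $\Gamma$, $\mathcal S(\Gamma)$ denotes the real symmetric matrices that are positive on the edges, zero in the other off-diagonal positions, and arbitrary on the diagonal. We write $A[F]$ for a principal submatrix and $\nu-A$ for $\nu I-A$. Sign changes of a vector are counted after deleting zeros. The *branches* of a tree $T$ at a vertex $c$ are the components of $T-c$.

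Section 2 gives a uniqueness criterion and treats paths and cycles. Section 3 proves the lower bound and its sharpness. Section 4 covers generic matrices and symmetric solutions, and Section 5 contains examples.

## 2 Uniqueness for Paths and Cycles

Uniqueness can be tested one row at a time.

**Lemma 2.1** *Let $A\ge0$ and $AX=X\Lambda$. The data fail to determine $A$ if and only if there are an index $i$ and a vector $h\ne0$ such that $X^Th=0$, and $h_j\ge0$ whenever $A_{ij}=0$.*

**Proof:** If $Y\neq A$ is a solution, take a nonzero row of $Y-A$. Conversely, $A+te_ih^T$ is a solution for small $t>0$. $\square$

The next lemma is a form of known oscillation theorems [4, 10, 13]. We include the compound-matrix proof.

**Lemma 2.2** *Let $G$ be a path or a cycle, labelled in the natural order, and let $A+tI\in\mathcal N(G)$ for some real $t$. Let $k\ge1$, with $k$ odd if $G$ is a cycle. If $(\Lambda,X)$ are leading eigendata of size at least $k$, then every $h\ne0$ with $X^Th=0$ has at least $k$ sign changes.*

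**Proof:** We may assume $k<n$. Let $A^{[k]}$ be the matrix of the map
$$x_1\wedge\dots\wedge x_k\mapsto\sum_i x_1\wedge\dots\wedge Ax_i\wedge\dots\wedge x_k .$$
Its eigenvalues are the sums of $k$ eigenvalues of $A$. An off-diagonal entry vanishes unless its two index sets differ by exchanging some $j$ for some $i$. It then equals $(-1)^sA_{ij}$, where $s$ counts the common indices between $i$ and $j$. On an edge we have $s=0$, except that $s=k-1$ on the closing edge of the cycle. So the off-diagonal entries are nonnegative. Moreover, $A^{[k]}$ is irreducible, since exchanges along the path connect all $k$-subsets.

By the Perron–Frobenius theorem, $A^{[k]}$ has just one eigenvalue of maximal real part, and it is simple with a positive eigenvector. Hence $\operatorname{Re}\lambda_k>\operatorname{Re}\lambda_{k+1}$ for the ordered eigenvalues of $A$. The range of $X$ therefore contains the spectral subspace of $\lambda_1,\dots,\lambda_k$. This subspace has a real basis matrix $X_k$ whose $k$-by-$k$ minors are all positive.

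Suppose $h$ has fewer than $k$ sign changes. Split the indices into $k$ nonempty intervals on each of which $h\ge0$ or $h\le0$. Then $h=\sum_i\alpha_iu_i$, where $u_i\ge0$ is nonzero and supported on the $i$th interval. The Cauchy–Binet formula gives $\det(X_k^T[u_1,\dots,u_k])>0$. Thus $X_k^Th=0$ forces $h=0$. $\square$

For lower bounds we use certificates that survive perturbation.

**Definition 2.3** *Fix a vertex $c$ and a subgraph $\Gamma$ of $G$ containing $c$. A witness on $\Gamma$ is a triple $(A,h,\theta)$ such that:*

1. *$A\in\mathcal S(\Gamma)$, and $\theta\in\mathbb R$ is not an eigenvalue of $A$;*
2. *$h\neq0$ is a combination of eigenvectors with eigenvalues below $\theta$;*
3. *$h_j>0$ at every vertex $j$ of $\Gamma$ outside $N[c]$.*

*Its size is the number of eigenvalues of $A$ above $\theta$.*

We say that $p$ eigenpairs *fail stably* for $G$ if there is a relatively open subset of $\mathcal N(G)$, containing a symmetric positive definite matrix, whose members all have leading eigendata of size $p$ that do not determine them. In that case $r(G)>p$.

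**Lemma 2.4** *If some subgraph of $G$ carries a witness of size $p\ge1$, then $p$ eigenpairs fail stably for $G$.*

**Proof:** Add the missing vertices as isolated vertices, with diagonal entry $\theta-1$ and $h_j=1$. Shift $A$ and $\theta$ together so that $A$ is positive definite.

For $A'$ near $A$, let $P(A')$ be the spectral projector for the eigenvalues with real part below $\theta$. It is continuous in $A'$, and $P(A)^Th=h$. Hence $h'=P(A')^Th$ is nonzero, and it is positive outside $N[c]$. The leading eigendata of $A'$ of size $p$ satisfy $P(A')X=0$, so $X^Th'=0$. If $A'\in\mathcal N(G)$, Lemma 2.1 applies to row $c$. Finally, every neighbourhood of $A$ contains symmetric positive definite members of $\mathcal N(G)$. $\square$

**Theorem 2.5** *If $G$ is a path or a cycle with $n\ge5$ vertices, then $r(G)=5$.*

**Proof:** Suppose that leading eigendata of size at least five do not determine $A\in\mathcal N(G)$, and take $i,h$ from Lemma 2.1. By Lemma 2.2, $h$ has six entries of alternating signs. The three negative ones lie at pairwise nonadjacent vertices, also on the cycle. They must all lie in $N[i]$, which is impossible.

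For the lower bound, let $X$ hold four leading eigenvectors of a matrix in $\mathcal S(\Gamma)$, where $\Gamma$ is the path $1,\dots,n$. The eigenvalues of this matrix are simple. For each $j\ge5$, rows $1,2,3,4,j$ of $X$ are dependent, and by Lemma 2.2 the dependence can be given the signs $(+,-,+,-,+)$. The sum of these dependences is positive outside $\{2,4\}$. It gives a witness of size four with $c=3$, and Lemma 2.4 applies. $\square$

## 3 The Uniqueness Problem for General Patterns

We first show that sign changes of a resolvent allow a witness to grow. Next we produce many such sign changes on one half of a tree and use them to attach the other half. A combinatorial argument then covers all graphs.

### 3.1 Preliminaries

Let $F$ be a forest with one root in each component, let $b$ be the indicator vector of the roots, and let $A\in\mathcal S(F)$. Call an eigenvalue $\mu$ *visible* if the orthogonal projection $b_\mu$ of $b$ onto its eigenspace is nonzero. For arbitrary real numbers $\gamma_\mu$, summing over the visible eigenvalues,
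$$y=\sum_\mu\frac{\gamma_\mu b_\mu}{\|b_\mu\|^2}\quad\text{satisfies}\quad b^T(\nu-A)^{-1}y=\sum_\mu\frac{\gamma_\mu}{\nu-\mu}.\tag{1}$$

**Lemma 3.1** *Let $F$ have $m$ vertices and $k\ge1$ components.*

*(a) For almost every $A\in\mathcal S(F)$, the vector $b$ is cyclic.*

*(b) There is a negative definite $A\in\mathcal S(F)$ with exactly $m-k+1$ visible eigenvalues, including $-1$, such that $b_{-1}>0$.*

*(c) If $k=1$, then (b) also holds with "$b_{-1}>0$" replaced by "$b_{-1}$ is negative off the root".*

*In (b) and (c), the eigenvalues other than $-1$ can be made to avoid any given finite set.*

**Proof:** First let $k=1$. Take distinct diagonal entries $a_j$ and edge weights $\epsilon$. The eigenvector near $e_j$ has root entry
$$\epsilon^s\prod_i(a_j-a_i)^{-1}+O(\epsilon^{s+1}),$$
where $i$ runs over the $s$ vertices other than $j$ on the path from $j$ to the root. So $b$ is cyclic for small $\epsilon>0$. The polynomial $\det[b,Ab,\dots,A^{m-1}b]$ is therefore nonzero, which gives (a).

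Let $v$ equal $1$ at the root. Elsewhere let it equal $1$ for (b) and $-1$ for (c). Take unit edge weights and choose the diagonal so that $Av=-v$. This eigenvalue is simple. Indeed, if $Av'=-v'$, then $A_{ij}(v_iv'_j-v_jv'_i)$ is a divergence-free flow on a tree and hence vanishes.

Perturb $A$ slightly to make $b$ cyclic, and shift the perturbed eigenvalue back to $-1$. Its eigenvector keeps the signs of $v$. Replacing $A+I$ by $t(A+I)$, for a suitable small $t>0$, gives the remaining properties.

For a forest, take direct sums. Choose the spectra of the components disjoint for (a), and disjoint apart from $-1$ for (b). $\square$

We will combine (1) with an elementary observation.

**(P)** Consider a rational function with a fixed numerator that is nonzero at $-1$, and with a monic denominator. Let the denominator have zeros at $-1$ and $-1+\eta$, and let its other zeros tend to distinct limits different from $-1$ as $\eta\to0$. Then, as $\eta\to0$ from a suitable side, the residue at $-1$ tends to $+\infty$, the residue at $-1+\eta$ tends to $-\infty$, and the other residues stay bounded.

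Indeed, the first two residues are asymptotic to $\alpha/\eta$ and $-\alpha/\eta$ for some $\alpha\ne0$.

For a witness $(A,h,\theta)$, let $P_\lambda$ be the eigenprojectors of $A$ and put
$$R(\nu)=\sum_{\lambda<\theta}\frac{P_\lambda h}{\nu-\lambda},\qquad\nu>\theta .$$
Then $(\nu-A)R(\nu)=h$ for all $\nu>\theta$, even at eigenvalues of $A$. Also $R(\nu)\to0$ as $\nu\to\infty$.

**Definition 3.2** *A vertex $j$ has capacity $k$ if there are $\kappa>0$ and $\theta<\nu_0<\dots<\nu_k$ such that the numbers $R_j(\nu_i)+\kappa$ are nonzero and alternate in sign.*

Capacity $k$ implies every smaller capacity. If $R_j$ takes a negative value, then $j$ has capacity one.

**Lemma 3.3** *Let $j$ have capacity $k\ge1$ in a witness of size $p$ on $\Gamma$, and let $u\notin\Gamma$ be a neighbour of $j$ in $G$. Then there is a witness of size $p+1$ on $\Gamma+ju$ in which $u$ has capacity $k-1$ and all old vertices keep their capacities.*

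**Proof:** Take $\kappa$ and $\nu_0,\dots,\nu_k$ for $j$, and choose $\sigma\in(\nu_0,\nu_1)$ with $R_j(\sigma)=-\kappa$. Set
$$A^\epsilon=\begin{bmatrix}A&\epsilon e_j\\ \epsilon e_j^T&\sigma\end{bmatrix}.$$
For small $\epsilon>0$, this matrix has $p+1$ eigenvalues above $\theta$ and none equal to $\theta$. Let $h^\epsilon$ be the projection of $(h,0)$ onto its spectral subspace below $\theta$.

As $\epsilon\to0$, we have $h^\epsilon\to(h,0)$ and $R^\epsilon(\nu)\to(R(\nu),0)$ for each $\nu>\theta$. The old positivity conditions and capacities amount to finitely many strict inequalities, so they persist.

The last row of $(\nu-A^\epsilon)R^\epsilon(\nu)=h^\epsilon$ reads $(\nu-\sigma)R_u^\epsilon(\nu)-\epsilon R_j^\epsilon(\nu)=h_u^\epsilon$. Putting $\nu=\sigma$, we find
$$h_u^\epsilon=-\epsilon R^\epsilon_j(\sigma)>0,\qquad R_u^\epsilon(\nu)=\epsilon\,\frac{R_j^\epsilon(\nu)-R_j^\epsilon(\sigma)}{\nu-\sigma}.$$
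For small $\epsilon$, the function $R^\epsilon_u$ thus has the sign of $R_j+\kappa$ at $\nu_1,\dots,\nu_k$. Adding a small positive constant preserves these signs. $\square$

By repetition, any tree of depth at most $k$ can be attached at a vertex of capacity $k$. Every attached vertex raises the size by one.

### 3.2 A Two-Scale Construction

**Lemma 3.4** *Let $C$ be a tree with $f+1$ vertices in which $c$ has degree two. There are $K\in\mathcal S(C)$ and vectors $z,g$ such that:*

1. *$K$ is negative semidefinite, and its kernel is spanned by the positive unit vector $z$;*
2. *$z^Tg=0$, and $g$ is positive except possibly at $c$ and its neighbours;*
3. *for $s>0$, $[(s-K)^{-1}g]_c$ has the sign of $-\prod_{i=1}^{f-1}(s-i)$.*

**Proof:** Root the two branches at the neighbours of $c$. Choose matrices $A_1$ and $A_2$ on them by Lemma 3.1(b) and (c), respectively, with only the eigenvalue $-1$ in common. For small $\eta\neq0$, the matrix $A'=A_1\oplus(A_2+\eta I)$ is negative definite and has $f$ distinct visible eigenvalues. Expand
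$$Q(s):=-\frac{\prod_{i=0}^{f-1}(s-i)}{\det(s-A')}=-1+\sum_\mu\frac{\gamma_\mu}{s-\mu},$$
and define $y$ by (1). The eigenvectors do not depend on $\eta$. By (P), we can therefore fix $\eta$ so that $y$ is positive except at the root of the second branch.

Listing $c$ first, put
$$K=\begin{bmatrix}b^T(A')^{-1}b&b^T\\ b&A'\end{bmatrix},\qquad g=\begin{bmatrix}-1\\ y\end{bmatrix}.$$
The Schur complement $\Delta(s)=s-K_{cc}-b^T(s-A')^{-1}b$ satisfies $\Delta(0)=0$, and $\Delta'\ge1$ on $[0,\infty)$. So $K$ is negative semidefinite and singular, and the Perron–Frobenius theorem gives assertion 1.

Block elimination yields $[(s-K)^{-1}g]_c=Q(s)/\Delta(s)$, which proves assertion 3. This quotient has no pole at zero. Its residue there is $z_c\,z^Tg$, so $z^Tg=0$. $\square$

Multiplying $K$ by a large number moves these sign changes to large $\nu$. For bounded $\nu$, the tree $C$ then acts as a single vertex, at which we can create further sign changes.

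**Lemma 3.5** *Let $B$ be a subtree of $G$ consisting of a tree $C$ as in Lemma 3.4, a further neighbour $w$ of $c$, and a forest $S$ each of whose components is joined to $C$ by one edge. Put $d=|S|-k+1$ if $S$ has $k\ge1$ components, and $d=0$ if $S$ is empty. Then $B$ carries a witness of size zero in which:*

1. *every vertex has capacity one;*
2. *every vertex of $C$ has capacity $d+1$;*
3. *$c$ and $w$ have capacity $f$.*

**Proof:** *Step 1: the parameters.* Root each component of $S$ at the vertex joined to $C$. Choose $A_S$ by Lemma 3.1(b), and let $\mu$ range over its $d$ visible eigenvalues. If $S$ is empty, omit all terms involving it. Put $\zeta=d+2$ for odd $d$ and $\zeta=-2$ for even $d$. For $\omega<0$ distinct from the $\mu$, expand
$$\Psi(\nu):=\frac{(\nu-\zeta)\prod_{i=1}^{d+1}(\nu-i)}{(\nu-\omega)\prod_\mu(\nu-\mu)}=\nu+\gamma_0+\sum_\mu\frac{\gamma_\mu}{\nu-\mu}+\frac{\gamma_\omega}{\nu-\omega}.\tag{2}$$
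The choice of $\zeta$ gives $\Psi(0)<0$. Define $y$ on $S$ by (1).

If $S$ is nonempty, use (P) to fix $\omega=-1+\eta$ with $\gamma_\omega<0$ and $y>0$. If $S$ is empty, take $\omega=-1$, which gives $\gamma_\omega=-2$. On $S\cup\{w\}$ define
$$A'=A_S\oplus[\omega],\qquad b'=(b,\sqrt{-\gamma_\omega}),\qquad h'=(b+y,\,0).$$
Choose $a$ so that $\delta(\nu):=\nu-a-b'^T(\nu-A')^{-1}b'$ vanishes at zero. Then $\delta(\nu)>0$ for $\nu>0$. With $\gamma=\gamma_0+a$, equation (2) becomes
$$\gamma+b'^T(\nu-A')^{-1}h'=\Psi(\nu)-\delta(\nu).\tag{3}$$

*Step 2: the matrix.* Take $K,z,g$ from Lemma 3.4. For each edge $ju$ of $B$ with $j\in C$ and $u\notin C$, put $D_{ju}=b'_u/z_j$. Let the other entries of $D$ be zero, so that $D^Tz=b'$. For large $M$ set
$$A=\begin{bmatrix}MK+aI&D\\ D^T&A'\end{bmatrix}\in\mathcal S(B),\qquad h=\begin{bmatrix}\sqrt M g+\gamma z\\ h'\end{bmatrix}.$$
The vector $h$ is nonzero, and it is positive outside $N[c]$.

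Let $E(\nu)=(\nu-a)I-D(\nu-A')^{-1}D^T$, so that $z^TE(\nu)z=\delta(\nu)$. Fix $\nu>0$. Splitting into the span of $z$ and its orthogonal complement shows that $E(\nu)-MK$ is positive definite for large $M$, with
$$(E(\nu)-MK)^{-1}=zz^T/\delta(\nu)+O(1/M).\tag{4}$$
Since $E(\nu)-MK$ is the Schur complement of $\nu-A'$ in $\nu-A$, all eigenvalues of $A$ are then below $\nu$. The two blocks of $R(\nu)=(\nu-A)^{-1}h$ are
$$R_C=(E(\nu)-MK)^{-1}\big(\sqrt Mg+\gamma z+D(\nu-A')^{-1}h'\big),\qquad R_{S\cup\{w\}}=(\nu-A')^{-1}(h'+D^TR_C).\tag{5}$$

*Step 3: bounded $\nu$.* Put $\rho=\Psi/\delta-1$. By (3)–(5) and $z^Tg=0$, for fixed $\nu>0$ and $M\to\infty$,
$$R_C(\nu)\to\rho(\nu)z,\qquad R_{S\cup\{w\}}(\nu)\to(\nu-A')^{-1}\big(h'+\rho(\nu)b'\big).$$
We have $\rho(\nu)\to-\infty$ as $\nu\downarrow0$. Also $(-A')^{-1}b'>0$, because each diagonal block of $-A'$ is an irreducible nonsingular M-matrix on which $b'$ is nonzero. Hence all the limiting entries are negative at some $\nu_*\in(0,1/2)$.

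Set $\theta=\nu_*/2$. For large $M$, $(A,h,\theta)$ is a witness of size zero satisfying assertion 1. For $j\in C$, the function $R_j+z_j$ tends to $z_j\Psi/\delta$, which alternates in sign at $\frac12,\frac32,\dots,d+\frac32$. This gives assertion 2.

*Step 4: $\nu$ of order $M$.* For fixed $s>0$, equation (5) gives
$$\sqrt M\,R_C(Ms)\to(s-K)^{-1}g.$$
So, for large $M$, $R_c$ alternates at the points $M(i-\frac12)$, $i=1,\dots,f$, and is negative at the last one. For small $\kappa>0$, the function $R_c+\kappa$ has the same signs there and is positive near infinity. Thus $c$ has capacity $f$. Since $h_w=0$, we have $R_w=D_{cw}R_c/(\nu-\omega)$, and the same argument applies to $w$. $\square$

Call a tree with $m$ vertices *balanced at $c$* if it has at least three branches at $c$, each with at most $m/2$ vertices.

**Proposition 3.6** *If $G$ contains a tree $T$ with $m$ vertices that is balanced at some vertex $c$, then $p$ eigenpairs fail stably for $G$ for some $p\ge m/2-1$.*

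**Proof:** If $m\le8$, take $p=3$ and a small neighbourhood of a symmetric positive definite member of $\mathcal N(G)$ with simple spectrum. The rows of $X$ indexed by $N[c]$ are dependent, because there are at least four of them. So Lemma 2.1 applies.

Now let $m\ge9$ and $p_0=\lceil m/2\rceil-1$. By Lemma 2.4, it suffices to build a witness of size at least $p_0$. Let $V_0,V_1,V_2$ be the three largest branches, with sizes $\ell_0\ge\ell_1\ge\ell_2$, rooted at the neighbours of $c$. Let $w$ be the root of $V_0$, and put
$$L=m-1-\ell_1-\ell_2\ \ge\ \ell_0,\qquad e=p_0-(L-1).$$

*Case 1: $e\le0$.* Apply Lemma 3.5 with $C=\{c\}\cup V_1\cup V_2$ and $S$ empty, so that $f=\ell_1+\ell_2$. By Lemma 3.3, attach at $c$ all branches other than $V_0,V_1,V_2$. Then attach $\min\{\ell_0-1,f\}$ vertices of $V_0$, working outward from $w$. The resulting size is $\min\{L-1,\ m-1-\ell_0\}\ge p_0$.

*Case 2: $e\ge1$.* From $2p_0\le m-1$ we obtain
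$$2e\le\ell_1+\ell_2-L+2\le\ell_2+2.\tag{6}$$
In particular $L\le\ell_1+\ell_2$. Hence $8\le m-1\le4\ell_1$, and the root of $V_1$ is not a leaf of $T$. Let $t\ge1$ be the number of leaves of $T$ in $V_1$, and put $t_1=\min\{t,e\}$ and $t_2=e-t_1$. By (6), $t_2\le\ell_2/2$.

Set aside $t_1$ of the leaves in $V_1$. Also set aside $t_2$ vertices of $V_2$, by repeatedly removing a leaf other than the root.

If $t_2\le1$, let $S$ be empty, so that $d+1\ge t_2$. If $t_2\ge2$, then $t_1=t\le e-2$. In this case remove $e-2$ more vertices from $V_1$, one nonroot leaf at a time, and let them form $S$. This is possible because (6) gives $\ell_1-t-(e-2)\ge2$. Each component of $S$ is adjacent to one of the $t$ original leaves, and distinct components give distinct leaves. Hence $S$ has $k\le t$ components, and again
$$d+1=e-k\ge t_2 .$$

Let $C$ consist of $c$ and what remains of $V_1$ and $V_2$. In both subcases $|S|\le e-1$, so (6) gives
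$$f=\ell_1+\ell_2-e-|S|\ge L-1 .$$
Apply Lemma 3.5, and then use Lemma 3.3 to attach:

- the $t_1$ leaves, using capacity one;
- the $t_2$ vertices of $V_2$, using capacity $d+1$;
- the $L-1$ vertices of $T$ outside $V_1\cup V_2\cup\{c,w\}$, using capacity $f$ at $c$ and $w$.

The resulting size is $t_1+t_2+L-1=p_0$. $\square$

### 3.3 The Lower Bound

Let $G$ be neither a path nor a cycle. Then there are pairs $(T,c)$ in which $T$ is a spanning tree and $c$ has degree at least three in $T$. Call such a pair *optimal* if its largest branch is as small as possible.

**Lemma 3.7** *Let $W$ be a largest branch of an optimal pair $(T,c)$. If $|W|>n/2$, then the edge of $T$ from $c$ to $W$ is a bridge of $G$.*

**Proof:** Otherwise, add to $T$ another edge between $W$ and its complement. This creates a cycle through both edges. Deleting the edges of the cycle leaves one tree $T_v$ at each cycle vertex $v$, and $|T_c|\ge2$. Choose $v$ with $|T_v|$ largest. Deleting just one cycle edge, not incident with $v$, gives a spanning tree in which $v$ has degree at least three.

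If $|T_v|>n/2$, then $T_v$ lies in $W$. All branches of the new tree at $v$ are then smaller than $W$, contradicting optimality.

If $|T_v|\le n/2$, list the other cycle vertices in order as $v_1,\dots,v_s$. Let $j\le s-1$ be the largest index with $\sum_{i\le j}|T_{v_i}|\le n/2$. Then also $\sum_{i>j}|T_{v_i}|\le n/2$. This is clear if $j=s-1$. Otherwise it follows from
$$|T_v|+\sum_{i\le j}|T_{v_i}|\ge\sum_{i\le j+1}|T_{v_i}|>n/2 .$$
Deleting $v_jv_{j+1}$ thus gives a spanning tree balanced at $v$, again a contradiction. $\square$

We can now prove the main theorem.

**Theorem 3.8** *Let $G$ be a connected graph with $n$ vertices that is neither a path nor a cycle. Then some symmetric positive definite $A\in\mathcal N(G)$ has leading eigendata of size at least $n/2-1$ that do not determine it. Consequently, $r(G)\ge n/2$.*

**Proof:** Take an optimal pair $(T,c)$ with largest branch $W$. If $|W|\le n/2$, apply Proposition 3.6.

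Otherwise, let $F$ be the complement of $W\cup\{c\}$. By Lemma 3.7, no edge joins $F$ to $W$. The vertex $c$ has $s\ge2$ neighbours in $F$; let $u$ be one of them. Define $h_u=-(s-1)$, put $h_j=1$ on the rest of $F$, and put $h_j=0$ outside $F$.

Take unit edge weights and choose the diagonal on $F$ so that $(Ah)_j=0$ for $j\in F$. The entries of $h$ at the neighbours of $c$ sum to zero, so $Ah=0$. Choose the other diagonal entries so large that $A[W\cup\{c\}]$ is positive definite. By interlacing, $A$ has more than $n/2$ positive eigenvalues, and $h$ is orthogonal to their eigenvectors. Shift $A$ to make it positive definite, and apply Lemma 2.1 to row $u$. $\square$

Since these matrices are positive definite, the lower bound also holds when eigenvalues are ordered by modulus, as in [2, Examples 5.7 and 5.8].

### 3.4 Sharpness

A *bridge path* is a path in $G$ whose edges are bridges and whose inner vertices have degree two in $G$. If it has at least two vertices, the vertices outside it form two possibly empty sets $F_1,F_2$, attached to the path only at its respective ends $c_1,c_2$.

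**Lemma 3.9** *Let $A\in\mathcal N(G)$ be symmetric, and let $G$ have a bridge path with $\tau\ge2$ vertices. For each nonempty $F_i$, suppose that the restriction $b_i$ of column $c_i$ to $F_i$ is cyclic for $A[F_i]$. Then leading eigendata of size at least $n-\tau+5$ determine $A$.*

**Proof:** Apply the Lanczos process to each $A[F_i]$, starting from $b_i$. After reordering, this makes $A$ orthogonally similar to a tridiagonal matrix with positive off-diagonal entries. The coordinates on the bridge path are unchanged.

Let $h$ be as in Lemma 2.1. On the bridge path, its negative entries lie within three consecutive positions, so it has at most four sign changes there. The transformed vector therefore has at most $4+n-\tau$ sign changes. By Lemma 2.2, the data have size at most $4+n-\tau$. $\square$

For $n\ge4$, let $Y_n$ be the tree whose three branches at a vertex $c$ are paths, attached at an end, with $1$, $\ell=\lceil n/2\rceil-1$ and $\ell'=\lfloor n/2\rfloor-1$ vertices.

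**Theorem 3.10** *We have $n/2\le r(Y_n)\le\lceil n/2\rceil+6$.*

**Proof:** The lower bound is Theorem 3.8. For the upper bound, a positive diagonal similarity symmetrizes any $A\in\mathcal N(Y_n)$ and preserves nonnegativity, so assume that $A$ is symmetric. Suppose leading eigendata of size $p$ do not determine $A$, and take $h$ from Lemma 2.1. We show that $p\le\ell+6$.

Use the bridge path formed by $c$ and the branch with $\ell$ vertices. Its complement is $F=V\cup\{u\}$, where $V$ is the branch with $\ell'$ vertices. Put $\mu=A_{uu}$. If $\mu$ is not an eigenvalue of $A[V]$, then the cyclicity condition holds, and Lemma 3.9 gives $p\le\ell'+5$.

Otherwise, the Krylov space in $\mathbb R^F$ has dimension $\ell'$. Its orthogonal complement is spanned by an eigenvector $v$ of $A$ whose restriction to $V$ is an eigenvector of $A[V]$ for $\mu$. The Lanczos process reduces $A$ on $v^\perp$ to an irreducible tridiagonal matrix $J$. The space $\operatorname{range}(X)\cap v^\perp$ has dimension at least $p-1$ and is invariant. It is leading for $J$, since together with any eigenvector of $J$ it contains those with larger eigenvalues.

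If the projection of $h$ onto $v^\perp$ is nonzero, the sign count in Lemma 3.9 gives $p-1\le4+\ell'$.

If instead $h$ is a multiple of $v$, then $v$ has at most four sign changes on $V$. By Lemma 2.2, at most four eigenvalues of $A[V]$ exceed $\mu$. By interlacing, $A$ has at least $\ell'-5$ eigenvalues below $\mu$. Since $X^Tv=0$, the data omit all of these and one copy of $\mu$. Hence $p\le n-1-(\ell'-5)=\ell+6$. $\square$

## 4 Extensions

### 4.1 The Generic Case

The second construction in Theorem 3.8 uses an exact cancellation, so we now discard sets of measure zero. Let $r_0(G)$ be the least $r$ such that almost every symmetric $A\in\mathcal N(G)$ is determined, among all nonnegative matrices, by any leading eigendata of size at least $r$. Let $\tau(G)$ be the largest number of vertices on a bridge path, a single vertex being allowed.

**Theorem 4.1** *If $G$ is connected and is not a cycle, then*
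$$\frac{n-\tau(G)}2\le r_0(G)\le n-\tau(G)+5 .$$
*For a path or a cycle with $n\ge5$, we have $r_0(G)=5$.*

**Proof:** The last statement follows from the proof of Theorem 2.5, where four eigenpairs fail stably.

The upper bound is trivial if $\tau(G)=1$. Otherwise, each cyclicity condition in Lemma 3.9 says that a polynomial in the entries of $A$ is nonzero. This polynomial does not vanish identically: specialize to a spanning forest of $F_i$ with one neighbour of $c_i$ as the root of each component, and use Lemma 3.1(a). So Lemma 3.9 applies to almost every $A$.

For the lower bound, assume that $G$ is not a path, and take an optimal pair $(T,c)$ with largest branch $W$. If $|W|\le n/2$, Proposition 3.6 gives $r_0(G)\ge n/2$. Otherwise, let $U$ be the complement of $W$. The set $U$, together with $|U|$ suitable vertices of $W$, spans a subtree balanced at $c$. Hence $r_0(G)\ge|U|$.

It remains to bound $|U|$. Follow the bridge from $c$ into $W$ up to the first vertex $c'$ whose degree in $G$ is not two. This traces a bridge path. Let $U'$ be the side of its last edge that contains $c'$. Then $n-\tau(G)\le|U|+|U'|$.

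If $c'$ is a leaf, then $|U'|=1\le|U|$. If not, take a spanning tree containing all edges at $c'$. One of its branches at $c'$ has $n-|U'|$ vertices, and the others have fewer than $|U'|\le|W|$. Optimality gives $n-|U'|\ge|W|$, that is, $|U'|\le|U|$. In both cases $2|U|\ge n-\tau(G)$. $\square$

### 4.2 The Symmetric Problem

In the SNIEP of [2], solutions must also be symmetric. For tridiagonal matrices this saves two eigenpairs. To treat eigenpairs that are not leading, we use the infinitesimal carpenter's rule theorem of Connelly, Demaine and Rote; see also [12].

**Lemma 4.2** [7] *Let $q_1\cdots q_n$ be a simple polygonal arc in the plane with no three vertices collinear. Then there are $u_1,\dots,u_n\in\mathbb R^2$ such that $\langle q_i-q_j,u_i-u_j\rangle$ is zero for $|i-j|=1$ and positive for $|i-j|\ge2$.*

**Theorem 4.3** *Let $A$ be an irreducible symmetric tridiagonal nonnegative matrix of order $n\ge3$.*

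*(a) $A$ is the only symmetric nonnegative matrix having its three leading eigenpairs.*

*Suppose further that the diagonal of $A$ is positive.*

*(b) Any two eigenpairs of $A$ are shared by another symmetric nonnegative matrix.*

*(c) Let $x,y,z$ be independent eigenvectors with $x>0$, and suppose that no three of the points $q_i=(y_i/x_i,z_i/x_i)$ are collinear. Then $A$ is the only symmetric nonnegative matrix with these three eigenpairs if and only if the arc $q_1\cdots q_n$ is simple.*

**Proof:** (a) Suppose that $A+H$ is another solution, and let $i$ index the first nonzero row of $H$. By symmetry, $H_{ij}=0$ for $j<i$. Also $H_{ij}\ge0$ for $j>i+1$. This row has at most two sign changes, contrary to Lemma 2.2.

(b) There is $v\ne0$ supported on $\{1,2,3\}$ with $X^Tv=0$. Take $A+tvv^T$, with $t\neq0$ small and $tv_1v_3\ge0$.

(c) Put $X=[x,y,z]$. If the segments $q_iq_{i+1}$ and $q_jq_{j+1}$ cross, the crossing point gives a vector $v$ with $X^Tv=0$ that is positive at $i,i+1$, negative at $j,j+1$, and zero elsewhere. Then $A-tvv^T$ is another solution for small $t>0$.

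Conversely, let the arc be simple and let $A+H$ be a solution. Put $\omega_{ij}=x_ix_jH_{ij}$. From $HX=0$ we get $\sum_j\omega_{ij}(q_i-q_j)=0$ for every $i$. With $u_i$ from Lemma 4.2, it follows that
$$\sum_{i<j}\omega_{ij}\langle q_i-q_j,u_i-u_j\rangle=0 .$$
Since $\omega_{ij}\ge0$ for $|i-j|\ge2$, all these numbers vanish. A first nonzero row of $H$ would thus be supported on at most two consecutive positions. This is impossible, because the points $q_i$ are distinct. $\square$

**Remark 4.4** The competing solutions in Theorem 3.8 differ from $A$ in one row and are not symmetric. We do not know whether its lower bound holds for the SNIEP. Our results concern exact data and make no claim about conditioning.

## 5 Examples

The following examples can be checked by hand.

**Example 5.1** The data in [2, Example 5.6] are the three leading eigenpairs of an irreducible symmetric tridiagonal matrix of order six. By Theorem 4.3(a), the twenty prescribed zeros are redundant: the SNIEP has the same unique solution without them.

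**Example 5.2** Let $A_{i,i+1}=n-i$ and $A_{i,i-1}=i-1$, with all other entries zero. For $0\le k<n$, this matrix has the eigenvalue $n-1-2k$, with an eigenvector that is a polynomial of degree $k$ in $i$. For $n\ge5$, Theorem 2.5 shows that no other nonnegative matrix acts in the same way on polynomials of degree at most four. Cubics do not suffice, since a small positive multiple of $(1,-4,6,-4,1,0,\dots,0)$ can be added to the third row.

**Example 5.3** Let $n\ge4$, and let $G$ be the path $3,4,\dots,n$ with two leaves $1,2$ attached to vertex $3$. Take unit edge weights and the diagonal $(1,1,4,\dots,4)$. Then $e_1-e_2$ is an eigenvector for the eigenvalue $1$, while $n-2$ eigenvalues exceed $2$ by interlacing. Hence the nonnegative matrix $A-(e_1-e_2)(e_1-e_2)^T$ shares the $n-2$ leading eigenpairs of $A$, and $r(G)\ge n-1$. On the other hand, $\tau(G)=n-2$, so Theorem 4.1 gives $r_0(G)\le7$.
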